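# Learning a few terms of a Hamiltonian, with and without time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time evolution is needed to identify a few Pauli terms of an $n$-qubit Hamiltonian $H$ against an unknown background of many others. Let $\|H\|\le\Lambda$, and let $\epsilon$ be the target accuracy. If the background obeys known Pauli symmetries and the wanted terms break them, the optimal total evolution time is $\widetilde\Theta(1/\epsilon)$ with time reversal and $\widetilde\Theta(\Lambda^{1/2}/\epsilon^{3/2})$ without it. If the background has unknown structure and each of its coefficients is at most $\epsilon^2/\Lambda$, the two optima are $\widetilde\Theta(\Lambda^{1/3}/\epsilon^{4/3})$ and $\widetilde\Theta(\Lambda^{1/2}/\epsilon^{3/2})$. These are worst-case bounds for a constant number of wanted terms, with $n$ at least a constant multiple of $\log(\Lambda/\epsilon)$. The algorithms use fast control and polynomially many ancillas, and extend to $k$ terms at a cost of a factor $\widetilde O(k)$. The lower bounds allow arbitrary control. Thus, for these two classes of Hamiltonians, time reversal gives an information-theoretic advantage in structure learning, a possibility raised by Zhao, and yet forward evolution alone beats the standard quantum limit.

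## 1 Introduction

An experimenter who characterizes a quantum device often wants only a small part of its Hamiltonian. The goal may be to locate a stray interaction that violates a conservation law, or to find the dominant couplings among very many tiny ones. The remaining terms need not be reported. Together, however, they can be much stronger than the wanted terms, and they act throughout the experiment.

Zhao [Zha25] showed that the Pauli terms of an unknown Hamiltonian can be identified efficiently from its dynamics, without any locality assumption. With time reversal, his algorithm learns an $m$-term Hamiltonian to accuracy $\epsilon$ in total evolution time $\widetilde O(m/\epsilon)$. Later work reached the Heisenberg limit $1/\epsilon$ with forward evolution [HMG+25] and then matched the bound $\widetilde O(m/\epsilon)$ [ST25, ACE+25]. These bounds pay for every term, wanted or not. One can instead pay for the norm $\Lambda\ge\|H\|$, at a cost of $\widetilde O(\Lambda/\epsilon^2)$ [Zha25, ZG26]. This is the standard quantum limit.

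Two passages of [Zha25] point to the territory between these bounds. A remark after its Problem 1.2 proposes replacing $m$ by the number $m_\epsilon$ of terms larger than $\epsilon$, when the coefficients have polynomially bounded $\ell_1$-norm. Its first open question asks whether time reversal gives an information-theoretic advantage in Hamiltonian learning.

We take the two together and ask: what does it cost to learn only a few terms, and does the cost depend on time reversal? For two kinds of background, we answer both questions up to logarithmic factors.

### 1.1 Main results

Write $H=\sum_{Q\in\mathcal P_n}\lambda_QQ$, where $\mathcal P_n=\{\mathbb I,X,Y,Z\}^{\otimes n}$. A *term* of $H$ is a $Q\neq\mathbb I$ with $\lambda_Q\ne0$. The learner is given $\Lambda\ge\|H\|$, an accuracy $\epsilon\in(0,\Lambda)$, and an integer $k\ge1$. Put $\kappa=\Lambda/\epsilon$. We use the success criterion of [Zha25].

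**Definition 1.1.** Let $\mathcal T\subseteq\mathcal P_n\setminus\{\mathbb I\}$. An algorithm *learns $H$ on $\mathcal T$* if, with probability at least $2/3$, it outputs a list of pairs $(Q,\widehat\lambda_Q)$ with $Q\in\mathcal T$ such that:

1. every $Q\in\mathcal T$ with $|\lambda_Q|>\epsilon$ is listed;
2. every listed $Q$ has $|\lambda_Q|>\epsilon/2$ and $|\widehat\lambda_Q-\lambda_Q|\le\epsilon$.

**Problem 1.2 (Symmetric background).** We are given at most $2n$ Pauli operators, called symmetries. Let $\mathcal S$ be the set of Pauli operators that commute with all of them. Under the promise that at most $k$ terms of $H$ lie outside $\mathcal S$, learn $H$ on $\mathcal P_n\setminus\mathcal S$.

**Problem 1.3 (Weak background).** Under the promise that at most $k$ terms have $|\lambda_Q|>\epsilon^2/\Lambda$, learn $H$ on $\mathcal P_n\setminus\{\mathbb I\}$.

In both problems the background may have exponentially many terms and norm of order $\Lambda$.

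**Definition 1.4.** A *protocol* interleaves queries $e^{-\mathrm iHt_j}$ with gates and measurements on the system and ancillas. Its *total evolution time* is the largest possible value of $\sum_j|t_j|$. A *forward* protocol has all $t_j\ge0$. A protocol with *time reversal* may use both signs.

**Theorem 1.5 (Learning without time reversal).** Problems 1.2 and 1.3 can both be solved by forward protocols with total evolution time $\widetilde O(k\Lambda^{1/2}/\epsilon^{3/2})$.

**Theorem 1.6 (Learning with time reversal).** With time reversal, Problem 1.2 can be solved in total evolution time $\widetilde O(k/\epsilon)$, and Problem 1.3 in total evolution time $\widetilde O(k\Lambda^{1/3}/\epsilon^{4/3})$.

These algorithms use $\operatorname{poly}(n,k,\kappa)$ gates and ancillas, and queries of duration at least $1/(\Lambda\operatorname{poly}(k,\kappa))$. They do not need controlled evolution. The matching lower bounds allow controlled evolution, adaptivity, arbitrarily short queries, and any number of ancillas.

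**Theorem 1.7 (Lower bounds).** There is a constant $C$ such that the following hold for $k=1$ and $\kappa\ge C$.

(a) If $2^n\ge C\kappa^{3/2}\log^2\kappa$, then Problem 1.2 with symmetries $Z_1,\dots,Z_n$ requires forward evolution time $\Omega(\Lambda^{1/2}/\epsilon^{3/2})$.

(b) Let $0<\sigma\le\epsilon^2/\Lambda$ and $2^n\ge C(\Lambda/\sigma)^2\log(\Lambda/\sigma)$. Then Problem 1.3 requires time $\Omega(\Lambda^{1/2}/\epsilon^{3/2})$ with forward evolution and $\Omega(\Lambda^{1/3}/\epsilon^{4/3})$ with time reversal. This holds even if all coefficients but one are promised to have magnitude at most $\sigma$.

Problem 1.2 also requires time $\Omega(1/\epsilon)$ with time reversal, since a solution distinguishes $0$ from $2\epsilon P$ for $P\notin\mathcal S$. Hence all four exponents are optimal.

Part (b) limits what the substitution $m\to m_\epsilon$ can deliver. Take $\Lambda=1$ and $\sigma=\epsilon^2$. The hard instances have $m_\epsilon=1$ and $\operatorname{poly}(1/\epsilon)$ terms, and adding idle qubits makes their $\ell_1$-norm at most $n$. So the bound $\widetilde O(m_\epsilon/\epsilon)$ is unattainable, although learning remains efficient.

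The separation can also be stated in terms of the number of terms.

**Corollary 1.8 (Separations for $m$-term Hamiltonians).** Let $m=2^n$ and $\kappa$ be sufficiently large.

(a) Consider Problem 1.2 with $k=1$ and symmetries $Z_1,\dots,Z_n$, so that $H$ has at most $m$ terms. Its optimal forward evolution time is $\widetilde\Theta(\min\{\kappa^{1/2},m^{1/3}\}/\epsilon)$.

(b) Suppose $H=D+2\epsilon P$ is promised, where $P$ is a nondiagonal Pauli operator and $D$ is diagonal with all Pauli coefficients at most $\epsilon/2$ in magnitude. No further norm bound is given. Learning $H$ on $\mathcal P_n\setminus\{\mathbb I\}$ takes time $O(1/\epsilon)$ with time reversal and $\Omega((m/\log m)^{1/4}/\epsilon)$ without it.

We do not claim a separation for the worst case over all $m$-term Hamiltonians.

### 1.2 Related work

| Reference | Setting | With time reversal | Forward only |
|---|---|---|---|
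| [Zha25] | $m$ terms | $m/\epsilon$ | |
| [ST25, ACE+25] | $m$ terms | | $m/\epsilon$ |
| [Zha25] | norm at most $\Lambda$ | $\Lambda/\epsilon^2$ | $\Lambda^{1+o(1)}/\epsilon^{2+o(1)}$ |
| [ZG26] | norm at most $\Lambda$ | | $\Lambda/\epsilon^2$ |
| Here (tight) | Problem 1.2, $k=O(1)$ | $1/\epsilon$ | $\Lambda^{1/2}/\epsilon^{3/2}$ |
| Here (tight) | Problem 1.3, $k=O(1)$ | $\Lambda^{1/3}/\epsilon^{4/3}$ | $\Lambda^{1/2}/\epsilon^{3/2}$ |

*Table 1. Total evolution time for structure learning, omitting logarithms. The bound of [ZG26] is optimal among protocols without control.*

**Time reversal as a resource.** Tang and Wright [TW25] proved that amplitude amplification and estimation need inverse queries. Closest to our work, Allen, Caro, Chen, Gur and Lowe [ACC+26] and Escudero Gutiérrez, Lee and Zur [ELZ26] studied certification and locality testing in normalized Frobenius norm. In high dimension these tasks need forward time $\Omega(1/\epsilon^2)$, whereas $O(1/\epsilon)$ suffices with time reversal.

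Their hard instances have rare large diagonal entries and no Pauli coefficient as large as $\epsilon$. A structure learner may answer them with the empty list. Our perturbation is a single Pauli operator, which is easy to find on its own, so all the difficulty must come from the background. Theorem 1.5 shows that the exponent $2$ does not carry over. We share with those papers the use of random diagonal entries, and our inequality (7) is akin to the single-entry estimate of [ACC+26].

**Algorithmic ingredients.** We use Hamiltonian reshaping [HTFS23], random isolation of a term [ACE+25], and pseudo-Choi states [CW23, Zha25]. Confining forward evolution to a known subspace appears in [KL25, WCC26]. In our setting the relevant subspace is unknown. Polynomial interpolation in time is used in [Car24], and eigenphases of forward evolutions in [ST26].

**Quantum search.** Adcock and Cleve [AC02] find a Fourier coefficient of size $\epsilon$ with $O(1/\epsilon)$ queries, given a unit-cost oracle that recognizes the answer. For us, recognition itself costs $1/\epsilon$. Our forward algorithm balances costs as in the element distinctness algorithm of Buhrman et al. [BDH+05]. Our $\epsilon^{-4/3}$ algorithm adapts that of Ambainis [Amb07], in the form given in [MNRS11].

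### 1.3 Technical overview

Take $\Lambda=1$ and one wanted term $P$ of size about $\epsilon$.

#### Amplifying with forward evolution

In the Bell basis, $H$ couples the label $\mathbb I$ to the label $P$ with strength $\epsilon$. Suppose we could reflect about the span of these two labels. Alternating this reflection with forward steps of nearly constant duration would suppress the background. After $J$ rounds, the amplitude of $P$ would be about $J\epsilon$.

The reflection must recognize $P$, which costs time $1/\epsilon$. However, we can perform it on $N$ registers for essentially the price of one. So $J$ rounds cost $J(N+1/\epsilon)$, and they succeed when $N(J\epsilon)^2\approx1$. Taking $N\approx1/\epsilon$ and $J\approx\epsilon^{-1/2}$ gives $\epsilon^{-3/2}$.

#### Finding collisions with time reversal

A Bell sample from the pseudo-Choi state equals $P$ with probability about $\epsilon^2$. In a weak background, a label that occurs twice has a constant chance of being $P$. Element distinctness finds such a label at cost $(\epsilon^{-2})^{2/3}$.

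#### Lower bounds

Against random diagonal disorder, the first-order response of a forward protocol to a random term $\epsilon P$ grows as $\epsilon\sqrt\tau$ over a time $\tau$. This follows from a monotonicity property that time reversal destroys. Higher orders change the estimate by only a constant factor up to $\tau\approx1/\epsilon$. Each window of that length therefore contributes amplitude $O(\sqrt\epsilon)$, and $\Omega(\epsilon^{-1/2})$ windows are needed.

With time reversal, we hide $P$ as a bias in random diagonal signs. In a purified description, the first-order effect of the bias is $\epsilon\sqrt T$ and the remainder is $O(\epsilon^2T^{3/2})$.

### 1.4 Discussion

Forward evolution can amplify an unknown Pauli term, but it gains only half of the exponent that ordinary amplitude amplification would gain. Several questions are not settled here.

1. What is the optimal dependence on $k$? We have not optimized the linear factor.
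2. What is the forward cost when the background terms of Problem 1.3 may be as large as $\epsilon/2$, or when the set $\mathcal S$ of Problem 1.2 is not closed under multiplication?
3. Our forward algorithm uses $\widetilde O(n\kappa)$ qubits for its probe registers. Can the standard quantum limit be beaten with $O(n)$ ancillas?

## 2 Background

### 2.1 Notation

Let $d=2^n$. Tildes hide polylogarithmic factors in $k$ and $\kappa$, or in $1/\eta$ when a scale $\eta$ is present. Products of Pauli labels are taken up to phase.

A *register* consists of $2n$ qubits, with $H$ acting on the first $n$. Its Bell basis is $|Q\rangle=(Q\otimes\mathbb I)\,d^{-1/2}\sum_x|x\rangle|x\rangle$ for $Q\in\mathcal P_n$. We have
$$
\langle Q|H|\mathbb I\rangle=\lambda_Q,\qquad |\langle Q|H|Q'\rangle|=|\lambda_{QQ'}|. \tag{1}
$$

### 2.2 Simulation primitives

Suppose $\|H\|\le1$ and $H'=\frac1M\sum_{j=1}^MV_jHV_j^\dagger$ for known unitaries $V_j$. The first-order product formula gives
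$$
\Big\|e^{-\mathrm iH't}-\Big(\prod_jV_je^{-\mathrm iHt/(Mq)}V_j^\dagger\Big)^q\Big\|\le t^2/q .
$$
This uses evolution time $|t|$, all in the direction of $t$. With time reversal, the summands may also carry signs.

For a set $L$ of nonidentity labels, let $\Pi_L$ project onto the span of $|\mathbb I\rangle$ and $\{|Q\rangle:Q\in L\}$. Averaging $H$ with its conjugate by $2\Pi_L-\mathbb I$ gives, on the range of $\Pi_L$, the *confined Hamiltonian*
$$H_L=\Pi_LH\Pi_L .$$
Only the gates depend on $L$, so $L$ may be held in superposition.

We use two known results.

**Proposition 2.1 ([OKSM24, KLY15]).** Let $\|H\|\le1$. For a given $Q\ne\mathbb I$, one can estimate $\lambda_Q$ to within $\gamma$, with failure probability $\delta$, in forward time $\widetilde O(\log(1/\delta)/\gamma)$. If $H$ is diagonal, the same holds for any given difference $H_{xx}-H_{00}$.

**Proposition 2.2 ([GSLW19, Corollary 71], with the controlization of [OKTM23]; see [Zha25, Sections 3 and 7]).** Let $H$ be traceless with $\|H\|\le1$, and let $0<\gamma\le1/2$. There is a unitary $B$ on $n+2$ qubits with $\|\pi\langle00|B|00\rangle-H\|\le\gamma$. With time reversal, $B$ and $B^\dagger$ can each be implemented to any diamond-norm error $\delta$ in evolution time $O(\log(1/\gamma))$, using $\operatorname{poly}(n,\log(1/\gamma),1/\delta)$ gates and uncontrolled queries.

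Our algorithms make polynomially many calls to these simulations, nested to constant depth. Polynomially many steps therefore make the total simulation error at most $0.01$, without increasing the evolution time. We analyze the exact operations from now on.

## 3 Reduction to a single term

In Sections 3–5 we replace $H$ by $(H-\lambda_{\mathbb I}\mathbb I)/(2\Lambda)$ and $\epsilon$ by $\epsilon/(2\Lambda)$. This changes only a global phase and the unit of time. Now $H$ is traceless, $\|H\|\le1$, and the threshold in Problem 1.3 is $2\epsilon^2$. A time bound $\epsilon^{-a}$ in these units is $O(\Lambda^{a-1}/\epsilon^a)$ in the original ones.

**Definition 3.1.** Such an $H$ is *$\eta$-isolated at $P$* if $\eta\le|\lambda_P|\le2\eta$ and, according to the problem, one of the following holds:

- (S) $P\notin\mathcal S$, and all other terms lie in $\mathcal S$;
- (W) all other coefficients have magnitude at most $2\eta^2$.

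A *finder of exponent $a$* takes any $\eta\le\eta_0$, where $\eta_0$ is a universal constant. It always uses time $\widetilde O(\eta^{-a})$ and outputs $\operatorname{polylog}(1/\eta)$ labels. If $H$ is $\eta$-isolated at $P$, the output contains $P$ with probability $\Omega(1)$.

**Lemma 3.2.** A finder of exponent $a\ge1$ for case (S) or (W) yields an algorithm for Problem 1.2 or 1.3, respectively, with time $\widetilde O(k\epsilon^{-a})$. The reduction uses only forward evolution.

*Proof.* First extend the finder to $\eta>\eta_0$ by measuring $e^{-\mathrm i\eta H}|\mathbb I\rangle$ in the Bell basis. The amplitude of $P$ is at least $\eta|\lambda_P|-\eta^2/2\ge\eta_0^2/2$.

Call the at most $k$ terms in the promise *exceptional*. Draw $b=\lceil\log_2(2k)\rceil$ independent uniform Pauli operators. Let $H'$ be the average of the conjugates of $H$ by their $2^b$ subset products. Then $\|H'\|\le1$, and $H'$ retains exactly the terms that commute with all $b$ operators.

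Each term survives with probability $2^{-b}$, and these events are pairwise independent. Thus a given exceptional term is the only exceptional survivor with probability at least $2^{-b}(1-k2^{-b})\ge1/(8k)$.

Run the finder on $H'$ for every $\eta=2^j\epsilon\le1$ with $j\ge0$. Repeat with $O(k\log(2k))$ independent choices of $H'$. With probability at least $0.95$, every exceptional term larger than $\epsilon$ is among the $\widetilde O(k)$ labels produced.

Estimate each candidate in the target set to within $\epsilon/4$ by Proposition 2.1, with total failure probability $0.05$. Keep those whose estimates exceed $3\epsilon/4$ in magnitude. This satisfies Definition 1.1. ∎

## 4 Structure learning without time reversal

Let $H$ be $\eta$-isolated at $P$, with $\eta$ sufficiently small, and write $\lambda=\lambda_P$. Set
$$
\ell=\lceil2\log_2(1/\eta)\rceil\ge8,\qquad N=\lceil2^{17}\ell^6/\eta\rceil,
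$$
and let $J$ be the power of two in $[\eta^{-1/2},2\eta^{-1/2})$.

### 4.1 Amplification with an ideal reflection

Define
$$
R=2|\mathbb I\rangle\langle\mathbb I|+2|P\rangle\langle P|-\mathbb I,\qquad F_t=e^{-\mathrm iHt}R,\qquad v_\pm=\frac{|\mathbb I\rangle\pm|P\rangle}{\sqrt2}.
$$
We first show that each of $v_\pm$ is governed by a single eigenphase of $F_t$.

**Lemma 4.1.** There are functions $\phi_\pm$, analytic on the disc $|t|<1/4$ and real for real $t$, with
$$|\phi_\pm|\le\tfrac12,\qquad\phi_\pm(0)=0,\qquad\phi_\pm'(0)=\pm\lambda .$$
For each $t\in(0,1/\ell]$ there are numbers $c_\pm$ with $|c_\pm|\ge1/2$ such that, for all integers $j\ge0$,
$$
\Big|\Big\langle v_\pm,\;F_t^j\Big(\frac{\mathbb I+F_t}2\Big)^{\ell}v_\pm\Big\rangle-c_\pm e^{-\mathrm ij\phi_\pm(t)}\Big|\le16^{-\ell}.
$$

*Proof.* The Hermitian unitary $\mathbb I\otimes P^{\mathsf T}$ commutes with $H$ and exchanges $|\mathbb I\rangle$ and $|P\rangle$. Hence $F_t$ preserves its two eigenspaces. These contain $v_+$ and $v_-$, respectively. Work in one of them and drop the sign. There $R=2|v\rangle\langle v|-\mathbb I$.

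Let $\nu$ be the spectral measure of $H$ in $v$. It is supported on $[-1,1]$ and has mean $\bar x=\pm\lambda$. Put $h(y)=2\tan(y/2)-y$ and
$$
\Phi_t(\phi)=\phi+2\int\tan\frac{tx-\phi}2\,d\nu(x)=t\bar x+\int h(tx-\phi)\,d\nu(x).
$$
The Taylor coefficients of $h$ are nonnegative. Evaluating at $3/4$ therefore gives $|h(y)|\le0.04$ and $|h'(y)|\le0.16$ for complex $|y|\le3/4$. So for $|t|<1/4$, the map $\Phi_t$ is a contraction of the disc $|\phi|\le1/2$ into itself.

Its iterates from $0$ converge uniformly to a fixed point $\phi(t)$. This function is analytic, is real for real $t$, and vanishes at $0$. Since $h'(0)=0$, differentiating the fixed-point equation gives $\phi'(0)=\bar x$.

Now let $t\in(0,1/\ell]$ and $A=(tH-\phi(t))/2$. The fixed-point equation says that $\langle v,(\tan A)v\rangle=0$. This forces $|\phi(t)|\le t$, since otherwise $\tan A$ would be definite. In particular, $\|A\|\le t$.

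For $u=(\mathbb I-\mathrm i\tan A)v$ we have $Ru=(\mathbb I+\mathrm i\tan A)v$, and so
$$
F_tu=e^{-\mathrm i\phi}e^{-2\mathrm iA}(\mathbb I+\mathrm i\tan A)v=e^{-\mathrm i\phi}u .
$$
The weight of $v$ on this eigenvector is $\rho=(1+\|(\tan A)v\|^2)^{-1}\ge\cos^2t$.

Since $\|F_t-R\|\le t$, every eigenvalue of $F_t$ is within $t$ of $+1$ or $-1$. Suppose that a second eigenvector in this eigenspace, orthogonal to $u$, had its eigenvalue within $t$ of $+1$. Its span with $u$ would contain a unit vector $\xi\perp v$, and $\|F_t\xi-\xi\|\le t$. But $R\xi=-\xi$ gives $\|F_t\xi+\xi\|\le t$, a contradiction.

Thus all other eigenvalues are within $t$ of $-1$. Their total contribution to the inner product is at most $(t/2)^\ell\le16^{-\ell}$. The eigenvector $u$ contributes $ce^{-\mathrm ij\phi}$, where $c=\rho\,((1+e^{-\mathrm i\phi})/2)^\ell$. Finally,
$$|c|\ge\cos^2t\,\cos^\ell(t/2)\ge(1-t^2)(1-\ell t^2/8)\ge\tfrac12.\qquad∎$$

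At a particular $t$, higher-order effects of the background could cancel the splitting $\phi_+-\phi_-$. Analyticity prevents this from happening on an entire grid. Define
$$
\mathcal G=\Big\{\frac{i}{4\ell^3}:1\le i\le4\ell^2\Big\},\qquad
\mathcal J=\big\{j+i:\ j\in\{0,1,2,4,\dots,J\},\ 0\le i\le\ell\big\}.
$$
Both sets have size $O(\ell^2)$.

**Lemma 4.2.** There is a pair $(t,j)\in\mathcal G\times\mathcal J$ with $|\langle P|F_t^j|\mathbb I\rangle|\ge\sqrt\eta/(128\ell^3)$.

*Proof.* Let $\Delta=\phi_+-\phi_-$, and let $q$ be its Taylor polynomial of degree $\ell$ at $0$. Cauchy's estimate bounds the $i$th Taylor coefficient by $4^i$. Hence $|\Delta-q|\le2^{-\ell}\le\eta^2$ on $[0,1/\ell]$.

Let $M$ be the maximum of $|q|$ on this interval. Markov's polynomial inequality gives $|q'|\le2\ell^3M$ there. Since $|q'(0)|=2|\lambda|$, we get $M\ge\eta/\ell^3$. Every point of the interval is within $1/(4\ell^3)$ of $\mathcal G$, so some $t\in\mathcal G$ has $|q(t)|\ge M/2$. Fix this $t$. For small $\eta$,
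$$\frac{\eta}{4\ell^3}\le|\Delta(t)|\le1 .$$

Let $j$ be the largest power of two with $j\le J$ and $j|\Delta|\le1$. Then
$$j|\Delta|\ge\min\{J|\Delta|,\tfrac12\}\ge\frac{\sqrt\eta}{4\ell^3}.$$

Put $f_i=\langle P|F_t^i|\mathbb I\rangle$ and $\bar f_i=2^{-\ell}\sum_{r=0}^\ell\binom\ell rf_{i+r}$. Because $v_+$ and $v_-$ lie in orthogonal invariant subspaces,
$$f_i=\tfrac12\big(\langle v_+,F_t^iv_+\rangle-\langle v_-,F_t^iv_-\rangle\big).$$
By Lemma 4.1, $\bar f_i$ is within $16^{-\ell}$ of $\frac12(c_+e^{-\mathrm i\,i\phi_+}-c_-e^{-\mathrm i\,i\phi_-})$. Therefore
$$
|\bar f_j|+|\bar f_0|\ge|e^{\mathrm ij\phi_-}\bar f_j-\bar f_0|
\ge|c_+|\,|\sin(j\Delta/2)|-2\cdot16^{-\ell}
\ge\frac{j|\Delta|}8-2\cdot16^{-\ell}\ge\frac{\sqrt\eta}{64\ell^3}.
$$
Both $\bar f_j$ and $\bar f_0$ are averages of amplitudes $f_i$ with $i\in\mathcal J$, and the claim follows. ∎

### 4.2 Testing many labels at once

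For a set $L$ of nonidentity labels, define
$$
\beta(L)^2=\begin{cases}\sum_{Q\in L}\lambda_Q^2,&P\notin L,\\[2pt] \sum_{Q\in L\setminus\{P\}}(\lambda_Q^2+\lambda_{QP}^2),&P\in L.\end{cases}
$$

**Lemma 4.3.** There is a forward circuit with evolution time $O(\ell/\eta)$, independent of $|L|$, that acts as
$$|L\rangle|0\rangle\mapsto|L\rangle\big(a_L|0\rangle+|\xi_L\rangle\big),\qquad\langle0|\xi_L\rangle=0,$$
where
$$
\big|a_L-(-1)^{[P\in L]}\big|\le2\cdot4^{-\ell}+3\ell^2\beta(L)^2/\eta^2 .
$$

*Proof.* The workspace consists of $\ell$ registers, with $|0\rangle=|\mathbb I\rangle^{\otimes\ell}$. Put $t_*=\pi/(3\eta)$ and
$$\mathcal E=(e^{-\mathrm iH_Lt_*})^{\otimes\ell},\qquad\mathcal Z=(2|\mathbb I\rangle\langle\mathbb I|-\mathbb I)^{\otimes\ell}.$$
The circuit is $\mathcal Z\mathcal E\mathcal Z\,(2|0\rangle\langle0|-\mathbb I)\,\mathcal E$. It uses time $2\ell t_*$.

Let $E$ project onto $|\mathbb I\rangle$ if $P\notin L$, and onto the span of $|\mathbb I\rangle$ and $|P\rangle$ if $P\in L$. Let
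$$V=EH_L(\mathbb I-E)+(\mathbb I-E)H_LE .$$
By (1), the block $(\mathbb I-E)H_LE$ has Frobenius norm $\beta(L)$. Hence $\|V\|\le\beta(L)$.

First replace $H_L$ by $H_L-V$. If $P\notin L$, this operator annihilates $|\mathbb I\rangle$, and the return amplitude is $1$. If $P\in L$, it acts as $\lambda X$ on the range of $E$. There $\mathcal Z\mathcal E\mathcal Z=\mathcal E^{-1}$, so the return amplitude is $2\cos^{2\ell}(\lambda t_*)-1$. This is within $2\cdot4^{-\ell}$ of $-1$, because $|\lambda|t_*\in[\pi/3,2\pi/3]$.

Now restore $V$ by applying Duhamel's formula twice. All gates and unperturbed evolutions commute with $E^{\otimes\ell}$. A single insertion of $V$ maps the range of $E^{\otimes\ell}$ into its orthogonal complement. So the first-order correction to the return amplitude is zero. The remainder is at most $(2\ell t_*\beta(L))^2/2\le3\ell^2\beta(L)^2/\eta^2$. ∎

### 4.3 The finder

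**Theorem 4.4.** In each of the cases (S) and (W), there is a forward finder of exponent $3/2$.

*Proof.* For every $(t,j)\in\mathcal G\times\mathcal J$, we approximately prepare $(F_t^j|\mathbb I\rangle)^{\otimes N}$ and measure it in the Bell basis. For the pair in Lemma 4.2, the exact state shows $P$ at least once with probability at least $1-e^{-8}$.

We must implement $R^{\otimes N}$. It multiplies $|Q_1,\dots,Q_N\rangle$ by
$$(-1)^{\#\{i:Q_i\ne\mathbb I\}}\,(-1)^{\#\{i:Q_i=P\}} .$$
The first sign is known. We obtain the second from Lemma 4.3, using fresh workspace for every call. Projecting that workspace back onto $|0\rangle$ leaves a diagonal contraction $\widetilde R$ on the $N$ registers. We claim that
$$
\|(\widetilde R-R^{\otimes N})(F_t^i|\mathbb I\rangle)^{\otimes N}\|=\widetilde O(\eta)\qquad(0\le i\le J+\ell). \tag{2}
$$

*Case (W).* Reversibly compute the set $L$ of nonidentity labels that occur an odd number of times. Apply Lemma 4.3 once, and uncompute $L$. The desired sign is $(-1)^{[P\in L]}$. Since $\beta(L)^2\le8N\eta^4$,
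$$\|\widetilde R-R^{\otimes N}\|\le2\cdot4^{-\ell}+24\ell^2N\eta^2=\widetilde O(\eta).$$

*Case (S).* The set $\mathcal S$ is closed under multiplication. So both $H-\lambda P$ and $R$ preserve the span of the labels in $\mathcal S$. The component of $F_t^i|\mathbb I\rangle$ outside this span therefore has norm at most
$$it|\lambda|\le2\eta(J+\ell)/\ell\le\sqrt\eta .$$
Let $w=\lceil6\eta N\rceil=\Theta(\ell^6)$. By a Chernoff bound, the exact product state has weight at most $2^{-w}$ on strings with more than $w$ labels outside $\mathcal S$.

Apply Lemma 4.3 with $L=\{Q_i\}$ for each of the first $w$ registers whose label is outside $\mathcal S$. If there are fewer, use $L=\varnothing$ for the remaining calls. Every such set has $\beta(L)=0$. The left side of (2) is thus at most $2w4^{-\ell}+2\cdot2^{-w/2}$, which proves the claim.

Telescoping (2) over the $j=O(\eta^{-1/2})$ rounds gives total error $\widetilde O(\sqrt\eta)$. That is, the component of the actual state with all workspace in $|0\rangle$ is $\widetilde O(\sqrt\eta)$-close to the exact unit vector. For small $\eta$, the two measurement distributions are within $0.01$ in total variation.

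It remains to shorten the measured list. In case (S), output its labels outside $\mathcal S$, provided there are at most $w$ of them. In case (W), perform a binary search on its distinct nonidentity labels. To decide whether $P$ lies in a subset $L$, apply Lemma 4.3 to $(|\varnothing\rangle+|L\rangle)/\sqrt2$ and measure the relative sign. Each of the $O(\log N)$ tests errs with probability $\widetilde O(\eta)$.

There are $O(\ell^4)$ pairs $(t,j)$. Each uses evolution time
$$j\big(Nt+\widetilde O(1/\eta)\big)+\widetilde O(1/\eta)=\widetilde O(\eta^{-3/2}).\qquad∎$$

Theorem 4.4 and Lemma 3.2 prove Theorem 1.5.

## 5 Structure learning with time reversal

A symmetric background can be removed by an echo.

**Lemma 5.1.** With time reversal, case (S) has a finder of exponent $1$.

*Proof.* Let $\Gamma$ be the product of a uniformly random subset of the symmetries. With probability $1/2$ it anticommutes with $P$, and then $\frac12(H-\Gamma H\Gamma^\dagger)=\lambda_PP$. Evolve $|\mathbb I\rangle$ under this Hamiltonian for time $\pi/(3\eta)$. A Bell measurement gives $P$ with probability at least $3/4$. ∎

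A weak background has no known symmetry to exploit, so we search for a repeated label.

**Lemma 5.2.** With time reversal, case (W) has a finder of exponent $4/3$.

*Proof.* Take $B$ from Proposition 2.2 with $\gamma=\eta^2$, and let $|\psi\rangle=B|00\rangle|\mathbb I\rangle$. Let $p_Q$ be the probability of measuring $00$ together with the Bell label $Q$. Then $p_P=\Theta(\eta^2)$, and $p_Q\le(3\eta^2/\pi)^2\le\eta^4$ for $Q\ne P$. Hence $\sum_{Q\ne P}p_Q^2\le\eta^4$.

Prepare $r=\lceil\eta^{-4/3}\rceil$ copies of $|\psi\rangle$. A *collision* is a pair of copies with the same outcome $(00,Q)$. The probability $a$ that a collision exists satisfies
$$a\le\binom r2(p_P^2+\eta^4)=O(\eta^{4/3}).$$
The probability that there is exactly one collision, and that its label is $P$, is at least
$$\binom r2p_P^2\,(1-rp_P-a)=\Omega(\eta^{4/3}).$$

Apply amplitude amplification to the event that a collision exists, with a random number of iterations of order $\eta^{-2/3}$ [BBHT98, BHMT02]. This produces a collision with probability at least $1/4$ and preserves the conditional distribution of the outcomes. So outputting a colliding label gives $P$ with probability $\Omega(1)$.

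Checking for a collision needs no queries. To reflect about $|\psi\rangle^{\otimes r}$, assign to each copy the bit that indicates orthogonality to $|\psi\rangle$. These bits are commuting observables, and the reflection is $(-1)^{\mathrm{OR}}$ of them.

A coherent query to bit $i$ costs one use each of $B$ and $B^\dagger$: swap copy $i$ into a fixed position, apply $B^\dagger$, test for $|00\rangle|\mathbb I\rangle$, apply $B$, and swap back. Grover search computes the OR with error $\delta$ using $O(\sqrt r\log(1/\delta))$ such queries. Applying the sign and uncomputing gives the reflection with error $O(\sqrt\delta)$.

Take $\delta=\eta^4$, so that the accumulated error is $o(1)$. The total time is $\widetilde O(r+\eta^{-2/3}\sqrt r)=\widetilde O(\eta^{-4/3})$. ∎

Lemmas 5.1, 5.2 and 3.2 prove Theorem 1.6.

## 6 Lower bounds

We now take $\Lambda=1$ and put $\theta=2\epsilon$.

We consider protocols that start in a pure state, end with a measurement, and alternate fixed unitaries with queries $e^{-\mathrm it_j\mathsf C\otimes H}$, where $t_j\ge0$ and $\sum_jt_j=T$. Here $\mathsf C$ is a Hermitian operator on the ancillas. It is a projector in the forward model, and has eigenvalues in $\{0,\pm1\}$ with time reversal.

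This form includes controlled evolution. It also approximates arbitrarily well any finite adaptive protocol of total time $T$: round the durations down to a fine grid and defer the measurements (see [ELZ26, Section 2.3.1]).

We index states by the elapsed evolution time $t\in[0,T]$. We repeatedly use the following consequence of Duhamel's formula. Suppose $\psi$ and $\widetilde\psi$ agree at time $t_0$ and undergo the same gates. Between gates, let $\mathrm i\partial_t\psi=G\psi$ and $\mathrm i\partial_t\widetilde\psi=G\widetilde\psi+r(t)$, with $G$ Hermitian. Then
$$
\|\psi(t_1)-\widetilde\psi(t_1)\|\le\int_{t_0}^{t_1}\|r(t)\|\,dt. \tag{3}
$$

### 6.1 Spectral averaging under quantum control

The next lemma is where the direction of time enters. It is a version, for controlled dynamics, of the spectral averaging used for disordered systems [Weg81]. The proof is a positive-commutator argument in the style of [Kat68].

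**Lemma 6.1.** Let $U_z(t',t)$ be the propagator of a circuit whose gates do not depend on $z$. Suppose its generator between gates is $G+z\Pi$, with $G$ Hermitian and $\Pi$ a projector. If $z$ is uniform on an interval $\mathcal I$ of length $h$, and the vectors $f(t)$ do not depend on $z$, then
$$
\mathbb E_z\Big\|\int_{t_0}^{t_1}U_z(t_1,t)\Pi f(t)\,dt\Big\|^2\le\frac{2\pi}h\int_{t_0}^{t_1}\|\Pi f(t)\|^2dt .
$$

*Proof.* Work with vector-valued functions in $L^2(\mathcal I,dz)$. Let $\mathsf z$ be multiplication by $z$, and let
$$(\mathsf Sv)(z)=\frac1{\pi\mathrm i}\,\mathrm{p.v.}\!\int_{\mathcal I}\frac{v(z')}{z-z'}\,dz'$$
be the finite Hilbert transform. It is the compression of a Fourier multiplier with values $\pm1$, so it is self-adjoint and $\|\mathsf S\|\le1$. It commutes with $G$, with $\Pi$, and with the gates. Also, $\mathrm i[\mathsf z,\mathsf S]v$ is the constant function $\frac1\pi\int_{\mathcal I}v$.

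Let $u(z)$ be the integral in the statement. Put $v_t(z)=U_z(t_1,t)^\dagger u(z)$ and $\bar v_t=\int_{\mathcal I}v_t(z)\,dz$. Then $v_t$ evolves under the circuit and $\|v_t\|=\|u\|$. The quantity $\langle v_t,\mathsf Sv_t\rangle$ is unchanged by gates, and between gates
$$
\frac d{dt}\langle v_t,\mathsf Sv_t\rangle=\langle v_t,\mathrm i[\mathsf z\Pi,\mathsf S]v_t\rangle=\frac1\pi\|\Pi\bar v_t\|^2 .
$$
This quantity stays in $[-\|u\|^2,\|u\|^2]$, so $\int\|\Pi\bar v_t\|^2dt\le2\pi\|u\|^2$. By Cauchy–Schwarz,
$$
\|u\|^2=\int\langle\Pi\bar v_t,\Pi f(t)\rangle\,dt\le\sqrt{2\pi}\,\|u\|\Big(\int\|\Pi f(t)\|^2dt\Big)^{1/2}.
$$
The claim follows because $\mathbb E_z\|u(z)\|^2=\|u\|^2/h$. ∎

### 6.2 Forward evolution

Let $D=\sum_xg_x|x\rangle\langle x|$, with the $g_x$ independent and uniform on $[-\frac12,\frac12]$. Let $P$ be an independent uniform element of $\mathcal P_n$.

Fix a forward protocol. Let $\psi(t)$ and $U(t',t)$ be its state and propagator when the Hamiltonian is $D$. The first-order response to $P$ is
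$$
u_P(t_0,t_1)=\int_{t_0}^{t_1}U(t_1,t)(\mathsf C\otimes P)\psi(t)\,dt .
$$

**Lemma 6.2.** Let $\tau\ge1$ and $K=\lceil\log_2\tau\rceil$. If $0\le t_0\le t_1\le T$ and $t_1-t_0\le\tau$, then
$$
\big(\mathbb E_{D,P}\|u_P(t_0,t_1)\|^2\big)^{1/2}\le\sqrt{2\pi\tau}+2\pi(K+1)\sqrt{\tau T/d}.
$$

*Proof.* For vectors $\varphi(t)$ that may depend on $D$, define a seminorm by
$$
\mathcal N_y(\varphi)^2=\mathbb E_D\sum_x\Big\|\int_{t_0}^{t_1}U(t_1,t)(\mathsf C\otimes|y\rangle\langle x|)\varphi(t)\,dt\Big\|^2 .
$$
Completeness of the Pauli basis gives $\mathbb E_P\,P_{yx}\overline{P_{y'x'}}=\delta_{xx'}\delta_{yy'}/d$. Hence
$$
\mathbb E\|u_P(t_0,t_1)\|^2=\frac1d\sum_y\mathcal N_y(\psi)^2. \tag{4}
$$

Fix $y$, and let $\Pi_y=\mathsf C\otimes|y\rangle\langle y|$. This is a projector because the protocol is forward. Since $\sum_x\|(\mathsf C\otimes|y\rangle\langle x|)\varphi\|^2\le\|\varphi\|^2$, Cauchy–Schwarz gives
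$$
\mathcal N_y(\varphi)^2\le\tau\int_{t_0}^{t_1}\mathbb E\|\varphi(t)\|^2dt. \tag{5}
$$

Divide $[-\frac12,\frac12]$ into $2^j$ equal intervals, called the intervals of level $j$. Suppose that $\varphi$, as a function of $g_y$, is constant on each of them. Condition on the interval containing $g_y$ and on all other entries of $D$. Lemma 6.1, with $z=g_y$ and $\Pi=\Pi_y$, then gives
$$
\mathcal N_y(\varphi)^2\le2\pi\,2^j\int_{t_0}^{t_1}\mathbb E\|\varphi(t)\|^2dt. \tag{6}
$$

The state $\psi$ does depend on $g_y$, so we decompose it by scale. Let $\psi_j$ be its average over the level-$j$ interval containing $g_y$, with the other entries fixed. Put
$$T_y=\mathbb E\int_0^T\|\Pi_y\psi(t)\|^2dt,\qquad\text{so that}\qquad\sum_yT_y\le T .$$
For two values $z,z'$ of $g_y$, Duhamel's formula reads
$$
\psi(t;z)-\psi(t;z')=-\mathrm i(z-z')\int_0^tU_z(t,t')\,\Pi_y\psi(t';z')\,dt' .
$$
Draw a uniform level-$j$ interval, and then draw $z$ and $z'$ independently and uniformly from it. Use $|z-z'|\le2^{-j}$, and apply Lemma 6.1 for each fixed $z'$. This gives
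$$
\mathbb E\|\psi(t)-\psi_j(t)\|^2=\tfrac12\,\mathbb E\|\psi(t;z)-\psi(t;z')\|^2\le\pi2^{-j}T_y. \tag{7}
$$
The same bound holds for $\psi_{j+1}-\psi_j$, which is a conditional expectation of $\psi-\psi_j$.

Now write
$$\psi=\psi_0+\sum_{j<K}(\psi_{j+1}-\psi_j)+(\psi-\psi_K).$$
By (6) and (7), $\mathcal N_y(\psi_0)^2\le2\pi\tau$ and $\mathcal N_y(\psi_{j+1}-\psi_j)^2\le4\pi^2\tau T_y$. By (5) and (7),
$$\mathcal N_y(\psi-\psi_K)^2\le\pi\tau^22^{-K}T_y\le\pi\tau T_y .$$
Hence $\mathcal N_y(\psi)\le\sqrt{2\pi\tau}+2\pi(K+1)\sqrt{\tau T_y}$. Substituting into (4) and applying Minkowski's inequality proves the lemma. ∎

We pass from the first-order response to the full perturbation by a hybrid argument [BBBV97] over windows of length $1/\theta$.

**Theorem 6.3.** Let $\theta\le10^{-3}$ and $d\ge C\theta^{-3/2}\log^2(1/\theta)$, for a sufficiently large constant $C$. Suppose a forward protocol, given $H=D+\theta P$, outputs $P$ with probability at least $0.6$ on average over $D$ and $P$. Then $T\ge\theta^{-3/2}/20$.

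*Proof.* We may assume $T\le\theta^{-3/2}$. Take $\tau=1/\theta$ in Lemma 6.2. By the assumption on $d$,
$$\mathbb E\|u_P(t_0,t_1)\|\le3\theta^{-1/2}\qquad\text{whenever }t_1-t_0\le1/\theta .$$

Let $\psi_P$ and $U_P$ be the state and propagator for $H$. On a window $[t_0,t_1]$ of length at most $1/\theta$, set $\widetilde\psi(t)=\psi(t)-\mathrm i\theta u_P(t_0,t)$. Between gates,
$$
\mathrm i\partial_t\widetilde\psi=(\mathsf C\otimes H)\widetilde\psi+\mathrm i\theta^2(\mathsf C\otimes P)u_P(t_0,t).
$$
By (3),
$$
\mathbb E\|U_P(t_1,t_0)\psi(t_0)-\psi(t_1)\|\le\theta\,\mathbb E\|u_P(t_0,t_1)\|+\theta^2\int_{t_0}^{t_1}\mathbb E\|u_P(t_0,t)\|\,dt\le6\sqrt\theta .
$$

Split $[0,T]$ into at most $\theta T+1$ such windows. Since $U_P$ is unitary, telescoping gives
$$\mathbb E\|\psi_P(T)-\psi(T)\|\le6\sqrt\theta\,(\theta T+1).$$
The state $\psi(T)$ is independent of $P$, so measuring it returns $P$ with probability at most $d^{-2}$. Therefore $0.6\le d^{-2}+6\sqrt\theta+6\theta^{3/2}T$, which gives the claim. ∎

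### 6.3 Evolution in both directions

Let $s$ be uniform in $\{0,1\}^n$, and put $\chi_s(x)=(-1)^{s\cdot x}$. Given $s$, draw independent signs $g_x\in\{\pm1\}$ with means $\theta\chi_s(x)$. Let
$$
H=\sum_xg_x|x\rangle\langle x|. \tag{8}
$$
The proof below purifies the signs, as in Zhandry's compressed oracle method [Zhan19].

**Theorem 6.4.** Let $n\ge4$ and $\theta\le1$. Suppose a protocol with time reversal, given the Hamiltonian (8), outputs $s$ with probability at least $0.6$ on average. Then $T\ge\theta^{-4/3}/10$.

*Proof.* Introduce an inaccessible qubit for each $x$, initially in $|0\rangle$, and define
$$\mathsf g_x=\sqrt{1-\theta^2}\,X_x+\theta\chi_s(x)Z_x .$$
These observables commute, and their initial joint distribution is that of the $g_x$. So the output distribution, given $s$, is reproduced by running the protocol with the generator
$$G_s=\mathsf C\otimes\sum_x|x\rangle\langle x|\otimes\mathsf g_x .$$
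Call the resulting state $\Psi_s(t)$. Let $G$ and $\Psi(t)$ be the generator and state for $\theta=0$. They do not depend on $s$.

Put $a_x=|0\rangle\langle1|_x$, and define
$$\mathsf N=\sum_xa_x^\dagger a_x,\qquad A_s=\sum_x\chi_s(x)a_x .$$
The operator $\mathsf N$ commutes with the gates, its initial expectation is zero, and $\|[G,\mathsf N]\|\le1$. Orthogonality of characters therefore gives
$$
\mathbb E_s\|A_s\Psi(t)\|^2=\langle\Psi(t),\mathsf N\Psi(t)\rangle\le t. \tag{9}
$$

Let $M_s=\mathbb I+\theta A_s$. From $[a_x,X_x]=Z_x$ we get $M_sX_x=X_xM_s+\theta\chi_s(x)Z_x$. Hence
$$
\mathsf g_xM_s-M_sX_x=\big(\sqrt{1-\theta^2}-1\big)X_xM_s+\theta^2\chi_s(x)Z_xA_s .
$$
It follows that
$$\|(G_sM_s-M_sG)\Psi\|\le\theta^2\big(\|M_s\Psi\|+\|A_s\Psi\|\big)\le\theta^2\big(1+2\|A_s\Psi\|\big).$$

The operator $M_s$ commutes with the gates and fixes the initial state. So we may apply (3) with $\widetilde\psi=M_s\Psi$. Together with (9), this gives
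$$
\mathbb E_s\|\Psi_s(T)-\Psi(T)\|\le\theta\sqrt T+\theta^2\Big(T+\frac43T^{3/2}\Big).
$$
If $T<\theta^{-4/3}/10$, the right side is below $0.46$. Measuring $\Psi(T)$ returns $s$ with probability at most $1/16$. The success probability is then below $0.6$. ∎

### 6.4 Consequences for structure learning

*Proof of Theorem 1.7.* We stop the learner at its time bound on every input, including those that violate the promise.

For (a), use $H=D+\theta P$, which has norm at most $1$. With probability $1-1/d$, the operator $P$ is nondiagonal. It is then the only term outside $\mathcal S$, and its coefficient is $2\epsilon$. A learner thus identifies $P$ with probability at least $0.6$, and Theorem 6.3 applies.

For (b), consider either $D$ or the Hamiltonian (8) conditioned on $s$. Each of its diagonal Pauli coefficients is an average of $d$ independent variables in $[-1,1]$. By Hoeffding's inequality, all of them are within $\sigma$ of their means, except with probability
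$$2de^{-d\sigma^2/2}\le0.01 .$$
The means are zero, apart from the coefficient of $Z^s=\bigotimes_iZ^{s_i}$ in (8), whose mean is $2\epsilon$.

So in both ensembles, with probability at least $0.95$, the planted operator is a term with coefficient above $\epsilon$, and all other coefficients have magnitude at most $\sigma\le\epsilon/2$. A correct output lists exactly that term. Since $0.95\cdot\frac23>0.6$, Theorems 6.3 and 6.4 apply. Rescaling time restores the dependence on $\Lambda$. ∎

*Proof of Corollary 1.8.* We return to the original units.

For the lower bound in (a), apply Theorem 1.7(a) with the smaller norm bound
$$\Lambda'=\epsilon\min\{\kappa,\ c\,(m/\log^2m)^{2/3}\},$$
where $c$ is a small constant.

For the upper bound, Theorem 1.5 suffices unless $m^{2/3}<\kappa$. In that case write $H=D+\lambda P$ with $D$ diagonal, and put $\gamma=m^{2/3}\epsilon$. Averaging over conjugation by diagonal Pauli operators gives $D$. By Proposition 2.1, we can estimate all differences $D_{xx}-D_{00}$ to within $\gamma$ in time $\widetilde O(m/\gamma)=\widetilde O(m^{1/3}/\epsilon)$.

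Subtract the estimated diagonal matrix using a product formula. Up to a multiple of the identity, the remainder has norm at most $\gamma+|\lambda|$. For each $\eta=2^j\epsilon\le\Lambda$, run Theorem 1.5 a constant number of times on the remainder, with accuracy $\eta$ and norm bound $3m^{2/3}\eta$. Each run costs $\widetilde O(m^{1/3}/\eta)$.

If $|\lambda|>\epsilon$, then one of these scales has $\eta<|\lambda|\le2\eta$. At that scale the norm bound is valid, and $P$ is found with high constant probability. Keep at most one label from each run and check it as in Lemma 3.2.

For (b), apply the echo of Lemma 5.1 with symmetries $Z_1,\dots,Z_n$, for time $\pi/(4\epsilon)$. It returns $P$ with probability $1/2$ and $\mathbb I$ otherwise, so two trials suffice. For the forward bound, rescale the ensemble of Theorem 6.3 to norm bound $\Lambda=c\,\epsilon\sqrt{m/\log m}$. For small $c$, Hoeffding's inequality shows that it satisfies the promise with probability at least $0.95$. The theorem gives time $\Omega(\sqrt{\Lambda/\epsilon}/\epsilon)=\Omega((m/\log m)^{1/4}/\epsilon)$. ∎
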